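# A Dwell-Time Gap in Quantized Feedback Stabilization of Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a zooming quantizer can impose an average dwell time that does not vanish as its resolution increases. We construct a three-state plant with two stabilizable modes, whose switching signal is known to the controller. For every average dwell time $\tau_a>0$, one linear feedback of the exact state stabilizes the plant for all chatter bounds $N_0$. Suppose instead that the controller must work for every quantizer, possibly time-varying, with range $M$ and error bound $\Delta$. Then there is an explicit threshold $\tau_0>0$. If $\tau_a>\tau_0$, one ratio $M/\Delta$ suffices for all $N_0$. If $\tau_a<\tau_0$, every causal controller and zoom policy needs a ratio exponential in $N_0$. We determine the exponent exactly on an explicit interval $[\tau_1,\tau_0)$, and up to a constant factor below it. With three more states, the lower bound holds for one specially constructed time-invariant quantizer that the controller knows.

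## 1. INTRODUCTION

This paper concerns the limits of quantized control for switched linear systems. Wakaiki and Yamamoto [1], [2] extended the zooming method of [3], [4] to plants with stabilizable and observable modes. Their theorem has two quantitative hypotheses: the ratio $M/\Delta$ of quantizer range to quantization error is large, and the average dwell time $\tau_a$ [5] is long. Neither hypothesis involves the chatter bound $N_0$. One might hope that a better design and a fine enough quantizer would reach every average dwell time that exact feedback reaches.

Related work does not settle this question. Sufficient conditions for stabilization at a finite data rate are given in [6], [7]. Berger and Jungers [8] show that no finite rate may suffice under arbitrary switching when the mode has to be transmitted. They also show that a finite rate does suffice if exact feedback achieves an estimate of the Hespanha–Morse type. Della Rossa and Tanwani [9] characterize such estimates by multiple Lyapunov functions, and give an autonomous system that is stable for $N_0=1$ but not for $N_0=2$. For arbitrary switching in discrete time, uniform exponential stabilizability implies robust stabilizability [10]. We know of no earlier lower bound on $M/\Delta$ in terms of $N_0$ that holds for all controllers.

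Our objective is to show that the above hope fails, and to measure by how much. For an explicit plant, the infimal average dwell time that can be handled for all $N_0$ is zero with exact measurements. With worst-case quantizers it is at least $\tau_0$ for every finite $M/\Delta$, and it tends to $\tau_0$ as $M/\Delta\to\infty$. The number $\tau_0>0$ can be prescribed arbitrarily. Below $\tau_0$, each fixed $N_0$ can still be handled, but the required number of bits $\log_2(M/\Delta)$ grows linearly in $N_0$.

The plant has a controllable part and a stable uncontrollable coordinate. As in [11], high gain stabilizes the controllable part under fast switching. This requires an overshoot, which a burst of switches can compound. The key point is that the uncontrollable coordinate stores the outcome of a burst. While that coordinate is large, the quantizer can hide a small deviation, and this deviation starts the next burst.

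Section 2 describes the closed loop and states the results, which are proved in Section 3. Section 4 works out a numerical example, and Section 5 concludes.

*Notation:* The symbols $|\cdot|$ and $\|\cdot\|$ stand for the Euclidean norm and its induced norm, and $\mathbf e_i$ is the $i$th unit vector. We write $f(t^-)$ for a left limit. For $p\in\{1,2\}$, we put $p':=3-p$.

## 2. LIMITS OF QUANTIZED STABILIZATION FOR SWITCHED SYSTEMS

We first introduce the plants, quantizers and controllers, and then state Theorems 1 and 2.

### 2.1 Switched linear systems

A switching signal is a right-continuous, piecewise constant map $\sigma:[0,\infty)\to\{1,2\}$. Let $N_\sigma(t,r)$ count its switches in $(r,t]$. For $\tau_a>0$ and $N_0\ge1$, the class $\mathcal S(\tau_a,N_0)$ consists of the signals with
$$N_\sigma(t,r)\le N_0+\frac{t-r}{\tau_a}\qquad(t>r\ge0).$$

Fix $b>0$. In mode $p$, the plant $\Sigma_3$ is
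$$
\begin{aligned}
\dot x_p&=2x_p+x_{p'},\\
\dot x_{p'}&=(3+b)x_p-bx_{p'}+u,\\
\dot x_3&=(3+b)x_p-bx_3+u.
\end{aligned}\tag{1}
$$
The plant $\Sigma_6$ consists of (1) and
$$\dot x_4=-bx_4,\qquad \dot x_5=-(b+1)x_5,\qquad \dot x_6=-bx_6 .$$
We write either plant as $\dot x=A_\sigma x+B_\sigma u$, with $x\in\mathbb R^n$ and $n\in\{3,6\}$. The output is the whole state, $y=x$.

Define $v_p(x):=x_3-x_{p'}$ and $d:=\mathbf e_1+\mathbf e_2+\mathbf e_3$. Then
$$\dot v_p=-bv_p\ \text{ in mode }p,\qquad A_1d=A_2d=3d.\tag{2}$$
The first two equations of (1) are controllable. Hence each mode is stabilizable and observable, as assumed in [1].

### 2.2 Quantizer

Let $M>\Delta>0$. A *quantizer with parameters $(M,\Delta)$* is a Borel map $q:[0,\infty)\times\mathbb R^n\to\mathbb R^n$ with finitely many values such that, for some $\Delta_0>0$ and all $t$,
$$
\begin{aligned}
|y|\le M&\ \Rightarrow\ |q(t,y)-y|\le\Delta,\\
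|y|>M&\ \Rightarrow\ |q(t,y)|>M-\Delta,\\
|y|\le\Delta_0&\ \Rightarrow\ q(t,y)=0.
\end{aligned}\tag{3}
$$
The controller chooses the zoom parameter $\mu(t)>0$ and receives the reading
$$w(t)=\mu(t)\,q\big(t,\,y(t)/\mu(t)\big).\tag{4}$$

The quantizers of [1], [4] are time-invariant, but the estimates there rest on (3) alone. Dependence on $t$ allows, for example, a uniform quantizer with slightly jittering thresholds. Theorem 2 treats time-invariant quantizers.

### 2.3 Controllers

A controller is any causal rule that produces $\mu$ and a locally integrable $u$ from $\sigma$ and $w$. It may depend on the plant and on $\tau_a,N_0,M,\Delta$. Its memory, gain and zooming speed are unrestricted.

Formally, a controller is a set of *admissible records* $(\sigma,w,\mu,u)$ on intervals $[0,t)$ with $t\le\infty$. A record is admissible if and only if its restrictions to all shorter intervals are. A *solution* is an admissible record together with a plant trajectory satisfying (4).

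The controller *stabilizes the plant through $q$ on $\mathcal S(\tau_a,N_0)$* if the following hold for signals in that class.

*Well-posedness:* Solutions exist from every initial state. Each solution on a bounded interval extends to $[0,\infty)$ under every continuation of $\sigma$.

*Convergence to the origin:* Every solution on $[0,\infty)$ satisfies $x(t)\to0$.

*Lyapunov stability:* For each $\varepsilon>0$ there is $\delta>0$ such that $|x(0)|<\delta$ implies $|x(t)|<\varepsilon$ for all $t$.

### 2.4 Main results

Since $\log(2+\lambda)>\lambda/(2+\lambda)$, the function $\log(2+\lambda)/\lambda$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$. Define $\lambda_*>0$ and $\tau_1<\tau_0$ by
$$\tau_a=\frac{\log(2+\lambda_*)}{\lambda_*},\qquad \tau_0:=\frac{\log(2+b)}{b},\qquad \tau_1:=\frac{\log(5+b)}{3+b},$$
and put
$$\kappa:=(\lambda_*-b)\tau_a,\qquad \underline\kappa:=\min\Big\{\kappa,\ \frac{3\lambda_*\tau_a}{3+b}\Big\}.$$
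Then $\kappa>0$ if and only if $\tau_a<\tau_0$, and in that case $\underline\kappa\ge3\kappa/(3+b)$. Moreover, $\underline\kappa=\kappa$ whenever $\tau_a\ge\tau_1$.

**Theorem 1.** *Consider $\Sigma_3$, and let $\tau_a>0$. There are $C_1,C_2>0$, depending only on $b$ and $\tau_a$, such that the following hold for all $N_0\ge1$.*

*(a) Exact feedback. There are gains $K_1,K_2$ and numbers $s,\nu>0$, all independent of $N_0$, such that $u=K_\sigma x$ gives*
$$|x(t)|\le C_2e^{sN_0-\nu t}|x(0)|\qquad(\sigma\in\mathcal S(\tau_a,N_0)).$$

*(b) Lower bound. If $\tau_a<\tau_0$ and*
$$M/\Delta\le C_1e^{\underline\kappa N_0},\tag{5}$$
*then no controller stabilizes the plant on $\mathcal S(\tau_a,N_0)$ through all quantizers with parameters $(M,\Delta)$.*

*(c) Upper bound. Such a controller exists if $\tau_a\le\tau_0$ and $M/\Delta\ge C_2N_0^2e^{\kappa N_0}$. If $\tau_a>\tau_0$ and $M/\Delta\ge C_2$, such a controller exists and can be chosen independently of $N_0$.*

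Every finite ratio satisfies (5) for large $N_0$. Thus no finite resolution handles all chatter bounds at any $\tau_a<\tau_0$, while some finite resolution does so at each $\tau_a>\tau_0$. If $R(\tau_a,N_0)$ denotes the infimum of the ratios for which a controller as in (c) exists, then
$$\lim_{N_0\to\infty}\frac{\log R(\tau_a,N_0)}{N_0}=\max\{\kappa,0\}\qquad(\tau_a\ge\tau_1).$$

The obstruction can persist when the controller knows the quantizer completely.

**Theorem 2.** *Statements (a) and (c) also hold for $\Sigma_6$. For every $M>\Delta>0$ there is a time-invariant quantizer $q_*$ with parameters $(M,\Delta)$, depending only on $b,M,\Delta$, with the following property. If $\tau_a<\tau_0$ and (5) holds, then no controller stabilizes $\Sigma_6$ through $q_*$ on $\mathcal S(\tau_a,N_0)$.*

In both lower bounds, convergence to the origin already fails for well-posed controllers.

## 3. The proof of Theorems 1 and 2

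We track the switching constraint with the *debt*
$$D(t):=\sup_{0\le r\le t}\Big(N_\sigma(t,r)-\frac{t-r}{\tau_a}\Big),$$
a version of the usual average dwell-time timer [12]. It starts at $0$ and increases by $1$ at each switch. Between switches it decreases at rate $1/\tau_a$ until it reaches $0$. A signal lies in $\mathcal S(\tau_a,N_0)$ exactly when $D\le N_0$ at all times.

Put $s_*:=\lambda_*\tau_a=\log(2+\lambda_*)$. The first lemma supplies the thresholds at which the destabilizing signal will switch.

**Lemma 1.** *Let $\beta:=1-(\log2)/s_*\in(0,1)$. For $D\ge0$, define*
$$\ell(D):=\lambda_*(1-\beta^D),\qquad \Phi(D):=\tau_a\int_0^D\ell(r)\,dr .$$
*Then*
$$\Phi(D+1)-\Phi(D)\le\log(2+\ell(D)),\qquad \Phi(D)\ge s_*D-\frac{s_*^2}{\log2}.$$

*Proof.* We have $2+\ell(D)=2\beta^D+(2+\lambda_*)(1-\beta^D)$. By concavity of the logarithm,
$$\log(2+\ell(D))\ge\beta^D\log2+(1-\beta^D)s_*=s_*(1-\beta^{D+1})=\tau_a\ell(D+1).$$
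Since $\ell$ increases, the first inequality follows. For the second,
$$s_*D-\Phi(D)=s_*\int_0^D\beta^r\,dr\le\frac{s_*}{\log(1/\beta)}\le\frac{s_*}{1-\beta}=\frac{s_*^2}{\log2}.\qquad\blacksquare$$

Next we show that (3) leaves room for a small relative error. Treating quantization as a relative error is familiar from the sector bound approach [13]. Let $\operatorname{sat}$ be the projection onto $[-M,M]^n$. Let $q_0(y)$ round each coordinate of $\operatorname{sat}(y)$ to the nearest multiple of $\Delta/\sqrt n$, with ties rounded down. Put
$$\eta:=\frac{\Delta}{2M}<\frac12 .$$

**Lemma 2.** *If $|\hat y-y|\le\eta|y|$, then the value $q_0(\hat y)$ meets the requirements (3) at $y$, with $\Delta_0=\Delta/(4\sqrt n)$.*

*Proof.* The rounding error is at most $\Delta/2$. If $|y|\le M$, then $|\operatorname{sat}(\hat y)-y|\le|\hat y-y|\le\Delta/2$. If $|y|>M$, then $|\operatorname{sat}(\hat y)|\ge\min\{|\hat y|,M\}>M-\Delta/2$. If $|y|\le\Delta_0$, then $|\hat y|<\Delta/(2\sqrt n)$, so $q_0(\hat y)=0$. $\blacksquare$

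### 3.1 The proof for the lower bounds

Let $\tau_a<\tau_0$, and define
$$T:=N_0\tau_a\max\Big\{1,\frac{\lambda_*}{3+b}\Big\},\qquad C_1:=\frac1{32}\exp\Big(-2s_*-\frac{s_*^2}{\log2}-b\Big),\qquad H:=16C_1e^{\underline\kappa N_0}.\tag{6}$$
These definitions and (5) give
$$s_*N_0-bT=\underline\kappa N_0,\qquad H\le e^{3T},\qquad \frac1H\le\frac\eta8 .\tag{7}$$

We construct a fictitious trajectory $z$, which is what the controller will see. It is right-continuous and obeys the plant equation, except for *kicks*
$$z(k)=z(k^-)+\omega_kd,\qquad \omega_k\in\{-1,0,1\},\quad k=1,2,\dots$$
Given any locally integrable input $u$, the following rule determines $\sigma$, $\omega$ and $z$. Their values on $[0,t]$ depend only on $u$ on $[0,t)$.

The rule alternates between rests and bursts. No switch or kick occurs inside a rest. We start with $\sigma(0)=1$ and a rest on $[0,1)$. For $\Sigma_3$ we take $z(0)=He^b\mathbf e_3$, and for $\Sigma_6$ we add $\mathbf e_4+\mathbf e_5$.

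#### 3.1.1 The "burst" stage

A burst begins at an integer $k$ with $D(k^-)=0$. Below, $p$ and $D$ denote the current mode and debt, before any switch at the time considered.

Set $\omega_k=1$ if $z_p(k^-)\ge0$, and $\omega_k=-1$ otherwise. After this kick, $|z_p|\ge1$. There are no further kicks in the burst. Wait until the first time, possibly $k$ itself, at which
$$|z_{p'}|\ge(2+\ell(D))|z_p|.\tag{8}$$
If $D\le N_0-2$ at that time, switch and wait for (8) again. If $D>N_0-2$, end the burst.

We claim that throughout the burst
$$\log|z_p|\ge\Phi(D)\ge0.\tag{9}$$
This holds just after the kick. While (8) fails, (1) gives
$$\frac{d}{dt}\log|z_p|=2+\frac{z_{p'}}{z_p}\ge-\ell(D)=\frac{d}{dt}\Phi(D)$$
almost everywhere. The last equality also holds when $D=0$, because $\ell(0)=0$. At a switch, $p$ and $p'$ exchange roles. By (8), the left side of (9) then increases by at least $\log(2+\ell(D))$, and by Lemma 1, $\Phi(D)$ increases by no more. This proves (9).

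Right after a switch we have $|z_{p'}|\le|z_p|/2$ and $z_p\ne0$, so (8) next occurs strictly later. Also, $D\le N_0-1$ throughout the burst. Hence switching times do not accumulate. A burst may last forever, in which case (9) holds forever.

#### 3.1.2 The "rest" stage

Suppose that a burst ends at time $\bar t$. By (8),
$$|v_1(z)-v_2(z)|=|z_1-z_2|\ge|z_p|.$$
Choose $\sigma(\bar t)$ to maximize $|v_{\sigma(\bar t)}(z(\bar t))|$, keeping the current mode in a tie. This takes at most one switch, so $D(\bar t)\le N_0$. Since the burst ended with $D>N_0-2$, (9) and Lemma 1 yield
$$|v_{\sigma(\bar t)}(z(\bar t))|\ge\frac12\exp\Big(s_*(N_0-2)-\frac{s_*^2}{\log2}\Big).$$

Now rest until the integer $\lceil\bar t+T\rceil$, where the next burst begins. The debt is zero by then, because $T\ge N_0\tau_a$. The rest is shorter than $T+1$, so (2), (6) and (7) give, whatever the input,
$$|v_\sigma(z)|\ge H,\qquad |z|\ge H/\sqrt2\tag{10}$$
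throughout the rest. These bounds also hold on $[0,1)$.

We have shown that $\sigma\in\mathcal S(\tau_a,N_0)$ and that $|z(t)|\ge1$ for all $t$.

#### 3.1.3 Removing the kicks

The kicks lie along an expanding direction. They can therefore be absorbed into the initial state, as in the classical shadowing argument [14]. Define
$$E_\omega(t):=\sum_{k>t}\omega_ke^{3(t-k)}d .$$
By (2), $\dot E_\omega=A_\sigma E_\omega$ between integers. At time $k$, $E_\omega$ jumps by $-\omega_kd$. Hence $z+E_\omega$ is a true plant trajectory for the same $\sigma$ and $u$.

If the first kick after $t$ occurs at $k$, then
$$|E_\omega(t)|\le\frac{\sqrt3\,e^{3(t-k)}}{1-e^{-3}}\le2e^{3(t-k)}.$$
If there is no later kick, then $E_\omega(t)=0$. During a rest, this bound is at most $2$, and (10) applies. During a burst we have $k-t\ge T$, so the bound is at most $2/H$ by (7), while $|z|\ge1$. In both cases,
$$|E_\omega(t)|\le\frac3H|z(t)|\le\frac{3\eta}8|z(t)|.\tag{11}$$
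The same estimate holds, with $z$ unchanged, if $\omega$ is *truncated*, that is, set to zero from some index on.

We now associate a true trajectory $x$ and a quantizer with $\omega$, and likewise with each truncation of $\omega$. In each case we shall have $|x-z|\le\eta|z|/2$, which implies
$$|x|\ge|z|/2\ge1/2,\qquad |x-z|\le\eta|x|.\tag{12}$$

*The plant $\Sigma_3$.* Take $x:=z+E_\omega$ and
$$q(t,y):=q_0\Big(y-|y|\frac{E_\omega(t)}{|x(t)|}\Big).$$
By (11), (12) and Lemma 2, this is a quantizer with parameters $(M,\Delta)$. It equals $q_0$ whenever $E_\omega(t)=0$. For every choice of $\mu$, the reading along $x$ is
$$w=\mu\,q_0(z/\mu).\tag{13}$$

*The plant $\Sigma_6$.* Here the additional states supply the quantizer with the time, the scale and the kicks. For $m\ge0$, let
$$\Lambda_m:=\Big\{\sum_{k=1}^ma_ke^{-3k}:\ a_k\in\{-1,0,1\}\Big\}.$$
For $y\in\mathbb R^6$ with $y_4\ge y_5>0$, put
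$$t(y):=\log\frac{y_4}{y_5},\qquad \vartheta(y):=\frac{y_6}{\eta y_4}.$$
Let $\vartheta'(y)$ be the point of $\Lambda_{\lfloor t(y)\rfloor}$ nearest to $\vartheta(y)$, taking the smaller one in a tie. Set
$$\hat y:=y-y_4e^{(b+3)t(y)}\big(\vartheta(y)-\vartheta'(y)\big)d-y_6\mathbf e_6 .$$
Define $q_*(y):=q_0(\hat y)$ if $\hat y$ is defined and $|\hat y-y|\le\eta|y|$. Otherwise define $q_*(y):=q_0(y)$. By Lemma 2, $q_*$ is a time-invariant quantizer with parameters $(M,\Delta)$. It depends only on $b,M,\Delta$.

Put $\vartheta_\omega:=\sum_{k\ge1}\omega_ke^{-3k}$, so that $|\vartheta_\omega|<1/8$, and take
$$x(t):=z(t)+E_\omega(t)+\eta\vartheta_\omega e^{-bt}\mathbf e_6 .$$
This is a trajectory of $\Sigma_6$. Since $z_4=e^{-bt}$, its last term has norm at most $\eta|z|/8$. Together with (11), this gives (12).

At $y=x(t)/\mu$ we have $t(y)=t$, $\vartheta(y)=\vartheta_\omega$ and $y_4e^{bt}=1/\mu$. Distinct points of $\Lambda_m$ are at least $e^{-3m}$ apart, as one sees from the first index at which their coefficients differ. On the other hand, $|\sum_{k>m}\omega_ke^{-3k}|<e^{-3m}/2$. It follows that $\vartheta'(y)=\sum_{k\le t}\omega_ke^{-3k}$, and so $\hat y=z(t)/\mu$. By (12), the reading of $q_*$ along $x$ is again (13).

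#### 3.1.4 Closing the loop

Suppose that a controller is well posed for all quantizers with parameters $(M,\Delta)$ in the case of $\Sigma_3$, or for $q_*$ in the case of $\Sigma_6$. Call a time at which the rule switches or kicks an *event*. We construct times $0=r_0<r_1<\cdots$ and nested admissible records on $[0,r_i)$. In each record, $\sigma$ is generated from $u$ by the rule, and (13) holds.

We begin with the empty record. Given the record on $[0,r_i)$, the rule determines $\sigma(r_i)$ and all kicks up to and including $r_i$. Apply Section 3.1.3 to this truncated sequence. It gives an initial state and a quantizer for which the record is a solution on $[0,r_i)$. For $\Sigma_3$, this quantizer is $q_0$ from $r_i$ on.

By well-posedness, the solution extends to $[0,\infty)$ with the mode held at $\sigma(r_i)$. Apply the rule to the extended input, and let $r_{i+1}\le\infty$ be its first event after $r_i$. Up to $r_{i+1}$, the extended solution is the trajectory associated with the truncated sequence, so (13) continues to hold. Its record on $[0,r_{i+1})$ completes the induction step.

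Events do not accumulate. We therefore obtain an admissible record on $[0,\infty)$ satisfying (13). Apply Section 3.1.3 once more, to the full sequence $\omega$. The record becomes a solution with $\sigma\in\mathcal S(\tau_a,N_0)$, and (12) gives $|x(t)|\ge1/2$ for all $t$. This proves Theorem 1(b) and the lower bound in Theorem 2. $\blacksquare$

**Remark 1.** Controllers that slide along quantization boundaries require generalized solutions. The proof is unchanged if $q_0$ is replaced throughout by its Filippov regularization. The values of that set-valued map still satisfy Lemma 2, and (13) becomes an inclusion that depends only on $z$ and $\mu$.

### 3.2 The proof for the upper bounds

We treat $\Sigma_3$ and $\Sigma_6$ together. Choose $\lambda,\nu>0$ with $\nu\le b/2$ and $(2+\lambda)\nu\le1/2$, and put
$$\gamma:=\frac{2+\lambda}{1-(2+\lambda)\nu},\qquad s:=\log(\gamma+2\nu).$$
Then $\gamma\ge2$ and $\nu\gamma\le1$. We require
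$$s\le(\lambda-2\nu)\tau_a.\tag{14}$$

To meet (14), take $\lambda=\lambda_*+L\nu$. The right side minus the left side vanishes at $\nu=0$. Its derivative there is $L\big(\tau_a-1/(2+\lambda_*)\big)$ plus a term independent of $L$. Since $\tau_a>1/(2+\lambda_*)$, we can fix $L$ so that this derivative is positive. All the requirements then hold for $\nu$ in some interval $(0,\nu_0]$, and $s=s_*+O(\nu)$. Here and below, implied constants depend only on $b$ and $\tau_a$.

With $\xi_p:=x_p+\nu x_{p'}$, define
$$K_px:=-(3+b)x_p+bx_{p'}-\frac{(2+\lambda)\xi_p+(1-2\nu)x_{p'}}{\nu},\qquad W_p(x):=\max\Big\{|\xi_p|,\frac{|x_{p'}|}{\gamma}\Big\}.\tag{15}$$
Let $\bar K:=\|K_1\|=\|K_2\|$. Then $1<\bar K=O(1/\nu)$.

Next put
$$\theta:=\min\{s,(b-\nu)\tau_a\},\qquad g:=\max\Big\{3\gamma,\frac{2\gamma}{e^\theta-1}\Big\},\qquad G:=ge^{(s-\theta)N_0}.$$
Since $\theta\ge\min\{\log2,b\tau_a/2\}$, we have
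$$g=O(1),\qquad s-\theta=\max\{0,\kappa+O(\nu)\}.\tag{16}$$

Given a time $T_0$ and a number $r>0$, count the debt $D$ from $T_0$ and define
$$\rho_1(t):=re^{sD(t)-\nu(t-T_0)},\qquad \rho_2(t):=Gre^{\theta D(t)-\nu(t-T_0)}.$$
For $\sigma\in\mathcal S(\tau_a,N_0)$, these functions satisfy $g\rho_1\le\rho_2\le G\rho_1$.

**Lemma 3.** *Let $\sigma\in\mathcal S(\tau_a,N_0)$ and $r\ge2|x(T_0)|$. Suppose that $u=K_\sigma(x+\zeta)$ with $\bar K|\zeta|\le\nu\rho_1$ on $[T_0,t_1)$. Then on $[T_0,t_1]$,*
$$W_\sigma(x)\le\rho_1,\qquad |v_\sigma(x)|\le\rho_2,\qquad |x|\le3\rho_2 .$$

*Proof.* The first two bounds hold at $T_0$. In mode $p$, (1) and (15) give
$$\dot\xi_p=-\lambda\xi_p+\nu K_p\zeta,\qquad \dot x_{p'}=-\frac{(2+\lambda)\xi_p+(1-2\nu)x_{p'}}{\nu}+K_p\zeta .$$
The definition of $\gamma$ gives $(2+\lambda)-(1-2\nu)\gamma=-\lambda\nu\gamma$. Considering whichever term attains the maximum in $W_p$, we obtain
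$$\dot W_p\le-\lambda W_p+\bar K|\zeta|\le-\lambda W_p+\nu\rho_1$$
almost everywhere. By (14), $\dot\rho_1\ge-\lambda\rho_1+\nu\rho_1$. We also have $\dot\rho_2\ge-b\rho_2$ and $\dot v_p=-bv_p$. Thus the first two bounds are preserved between switches.

Since $|x_p|\le2W_p$ and $|x_{p'}|\le\gamma W_p$, we have
$$W_{p'}\le(\gamma+2\nu)W_p\le e^s\rho_1,\qquad |v_{p'}|\le|v_p|+2\gamma W_p\le\Big(1+\frac{2\gamma}g\Big)\rho_2\le e^\theta\rho_2 .$$
At a switch, $\rho_1$ and $\rho_2$ are multiplied by $e^s$ and $e^\theta$. Hence both bounds are preserved there too.

Finally, $|x_1|+|x_2|+|x_3|\le3\gamma W_p+|v_p|\le2\rho_2$. For $\Sigma_6$, the remaining coordinates have norm at most $re^{-b(t-T_0)}\le\rho_2$. $\blacksquare$

Take $\nu=\nu_0$, $\zeta=0$, $T_0=0$ and $r=2|x(0)|$. Lemma 3 gives $|x(t)|\le6ge^{sN_0-\nu t}|x(0)|$, which proves (a).

For (c), we show that stabilization is possible whenever
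$$\frac M\Delta\ge\frac{12G\bar K}{\nu}.\tag{17}$$
If $\tau_a\le\tau_0$, take $\nu=\nu_0/N_0$. By (16), the right side of (17) is then $O(N_0^2e^{\kappa N_0})$. If $\tau_a>\tau_0$, fix $\nu$ so small that $s=\theta$. Then neither (17) nor the controller below depends on $N_0$.

#### 3.2.1 The "zooming-out" stage

Let $\Gamma:=\max_p\|A_p\|$. Apply $u=0$ and $\mu(t)=e^{(\Gamma+1)\lfloor t\rfloor}$, so that $|x(t)|/\mu(t)\to0$. By (3), there is a first integer $k\ge0$ with $|w(k)|\le(M-\Delta)\mu(k)$, and then $|x(k)|\le M\mu(k)$.

End this stage at $T_0:=k+1$, and set $r:=2e^\Gamma M\mu(k)$. Then $r\ge2|x(T_0)|$.

#### 3.2.2 The "zooming-in" stage

Choose $h>0$ so small that
$$e^{\lambda h}\le2,\qquad e^{\Gamma h}-1+3\bar Khe^{\Gamma h}\le\Delta/M .$$
Let $T_{j+1}$ be the earlier of $T_j+h$ and the first switching time after $T_j$. On $[T_j,T_{j+1})$, set
$$\mu:=3\rho_2(T_j)/M,\qquad u:=K_{\sigma(T_j)}w(T_j).$$
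This sample-and-hold controller is well posed. It has the form in Lemma 3, with $\zeta(t)=w(T_j)-x(t)$.

Suppose inductively that $\bar K|\zeta|\le\nu\rho_1$ on $[T_0,T_j)$. Lemma 3 gives $|x(T_j)|\le M\mu$, so $|w(T_j)-x(T_j)|\le\Delta\mu$ and $|w(T_j)|\le2M\mu$. Since $\|B_p\|=\sqrt2$, the choice of $h$ gives $|x(t)-x(T_j)|\le\Delta\mu$ on $[T_j,T_{j+1})$. On this interval, (17) therefore yields
$$|\zeta(t)|\le2\Delta\mu\le\frac{6\Delta G}M\rho_1(T_j)\le\frac{12\Delta G}M\rho_1(t)\le\frac{\nu}{\bar K}\rho_1(t).$$
This completes the induction. Hence
$$|x(t)|\le3Gre^{\theta N_0-\nu(t-T_0)}\qquad(t\ge T_0),\tag{18}$$
and the state converges to the origin.

#### 3.2.3 Lyapunov stability

We use the dead zone in (3), as in [1], [4]. If $|x(0)|\le\Delta_0$, then $T_0=1$ and $r=2e^\Gamma M$. In this case $\mu(t)\ge e^{-\nu t}$ for all $t$.

Given $\varepsilon>0$, choose $t_\varepsilon\ge1$ so that the right side of (18) is less than $\varepsilon$ for $t\ge t_\varepsilon$. Put
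$$\delta:=e^{-\Gamma t_\varepsilon}\min\{\varepsilon,\ \Delta_0e^{-\nu t_\varepsilon}\}.$$
If $|x(0)|<\delta$, then all readings and inputs vanish on $[0,t_\varepsilon]$, and $|x|<\varepsilon$ there. After $t_\varepsilon$, (18) applies. This completes the proof of both theorems. $\blacksquare$

**Remark 2.** The gap depends on the quantizer being centered at the origin. Suppose that one may instead quantize $x-\hat x$, where $\hat x$ is a prediction, as in [15]. After the state is captured, correct $\hat x$ with a period $h$ satisfying $e^{(\Gamma+\nu)h}\Delta\le M$. Then $|x-\hat x|$ is bounded by a multiple of $e^{-\nu t}$ under any switching. Lemma 3 with large $r$ shows that $u=K_\sigma\hat x$ gives convergence for every $N_0$, at any prescribed $\tau_a>0$.

## 4. Numerical Example

Take $b=1$. The two modes of $\Sigma_3$ are
$$
A_1=\begin{bmatrix}2&1&0\\4&-1&0\\4&0&-1\end{bmatrix},\quad
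B_1=\begin{bmatrix}0\\1\\1\end{bmatrix},\qquad
A_2=\begin{bmatrix}-1&4&0\\1&2&0\\0&4&-1\end{bmatrix},\quad
B_2=\begin{bmatrix}1\\0\\1\end{bmatrix}.
$$
Here $\tau_0=\log3\approx1.099$ and $\tau_1=(\log6)/4\approx0.448$. Let $\tau_a=\log2\approx0.693$, so that $\lambda_*=2$ and $\underline\kappa=\kappa=\log2$.

The values $\lambda=4$ and $\nu=1/12$ give $\gamma=12$. They satisfy (14), whose two sides are approximately $2.50$ and $2.66$. By Lemma 3, exact feedback with
$$K_1=\begin{bmatrix}-76&-15&0\end{bmatrix},\qquad K_2=\begin{bmatrix}-15&-76&0\end{bmatrix}$$
is exponentially stabilizing for every $N_0$.

Under quantization, (6) gives $C_1=2^{-13}/e>2^{-15}$. Therefore
$$2^{N_0-15}\le R(\log2,N_0)\le C_2N_0^2\,2^{N_0}.$$
Asymptotically, each unit of the chatter bound costs exactly one bit of resolution. For example, $M/\Delta=2^{16}$ is insufficient for every controller once $N_0\ge31$.

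## 5. CONCLUDING REMARKS

We have shown that the dwell-time hypothesis of [1] cannot in general be lowered to the one needed for exact feedback, as long as the condition on the quantizer is a bound on $M/\Delta$ independent of $N_0$. This holds for all causal controllers and zoom policies. For the plants constructed here, the best threshold is exactly $\tau_0$, and below it the required ratio is exponential in $N_0$.

Two questions remain open. The exact exponent is not determined for $\tau_a<\tau_1$. Also, the regions of $q_*$ are cut out by countably many curved surfaces, and our lower bounds make no claim about an exactly known quantizer with finitely many polyhedral regions.

## References

[1] M. Wakaiki and Y. Yamamoto, "Quantized output feedback stabilization of switched linear systems," in *Proc. MTNS*, 2014; arXiv:1403.4670.

[2] M. Wakaiki and Y. Yamamoto, "Stabilization of continuous-time switched linear systems with quantized output feedback," arXiv:1509.00536, 2015.

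[3] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[4] D. Liberzon, "Hybrid feedback stabilization of systems with quantized signals," *Automatica*, vol. 39, 2003.

[5] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. 38th IEEE CDC*, 1999.

[6] D. Liberzon, "Finite data-rate feedback stabilization of switched and hybrid linear systems," *Automatica*, vol. 50, 2014.

[7] G. Yang and D. Liberzon, "Feedback stabilization of switched linear systems with unknown disturbances under data-rate constraints," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[8] G. O. Berger and R. M. Jungers, "Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal," arXiv:2009.04715, 2020.

[9] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," arXiv:2405.03560, 2024.

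[10] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709, 2026.

[11] D. Cheng, L. Guo, Y. Lin, and Y. Wang, "Stabilization of switched linear systems," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[12] C. Cai, A. R. Teel, and R. Goebel, "Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets," *IEEE Trans. Automat. Control*, vol. 53, 2008.

[13] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[14] S. Yu. Pilyugin, *Shadowing in Dynamical Systems*. Springer, 1999.

[15] D. Liberzon, "On stabilization of linear systems with limited information," *IEEE Trans. Automat. Control*, vol. 48, 2003.
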